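# Removing the Network Size from Dynamic Regret in Distributed Online Optimization: Two Is the Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A single learner facing strongly convex and smooth losses can achieve dynamic regret $O(1+C_T)$, where $C_T$ is the path length of the minimizers. Distributed algorithms with this guarantee need a number of consensus steps per round that grows with the network. We determine when the size of the network can be removed. The losses remain adversarial, but they are dealt to the learners by one random permutation, and neighbors communicate once per round. For every connected graph and fixed decision dimension, we find the minimax dynamic regret up to powers of $\log T$. It is of order $1+C_T$, uniformly in the number of learners, exactly when balls in the graph grow at least quadratically, up to logarithms. Planar grids and random geometric graphs lie on this threshold. Below it, the regret is polynomial in $T$. Our algorithm sends $O(\log^2T)$ vectors per link per round and does not know $C_T$. The same threshold holds for losses that are only Lipschitz. If the permutation is redrawn in every round, the threshold disappears for strongly convex and smooth losses, and every connected network suffices.

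## 1 Introduction

Sensor fields and computing clusters often have to follow an optimum that changes faster than a message can cross the network. Such tracking is measured by dynamic regret, which compares the learners with the minimizers $x_t^*$ of the global losses. Its natural scale is the path length

$$C_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|.\tag{1}$$

For strongly convex and smooth losses, one learner achieves $O(1+C_T)$ (Mokhtari et al., 2016). Eshraghi and Liang (2021) asked whether a network can do as well. They obtained this order by repeatedly averaging both decisions and gradients. On a planar grid of $n$ learners, however, their method runs on the order of $n\log t$ consensus steps in round $t$. Information therefore crosses the whole network between two decisions.

With one exchange per round, the grid must pay $\sqrt n\,C_T$ in the worst case, because an adversary can show each change to distant learners only. That adversary controls both the data and its location. When a dataset is split among machines, as in the experiments of Eshraghi and Liang, it is natural to make the location random and leave the data arbitrary.

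This alone does not settle the question. A learner then knows the loss of $s$ rounds ago only through a sample, namely the learners within $s$ hops. The sampling errors can be correlated over all rounds, and the learner never learns how far the minimizer has just moved.

We show that the answer depends on the size $V(s)$ of the smallest ball of radius $s$. Up to logarithms, the optimal coefficient of $C_T$ is

$$\max\big\{s/\sqrt{V(s)}:\ V(s)\le n/2\big\},$$

or $1$ if that is larger. The table gives the resulting minimax regret for strongly convex and smooth losses with $C_T\le C$ and $1\le C\le T$. It omits powers of $\log T$ and factors in the decision dimension.

| Placement of the losses | Cycle | Planar grid |
|---|---|---|
| Worst case | $\min\{nC,\ T\}$ | $\min\{\sqrt n\,C,\ T\}$ |
| Shuffled once | $\min\{\sqrt n\,C,\ T^{1/3}C^{2/3}\}$ | $C$ |
| Reshuffled every round | $C$ | $C$ |

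Our algorithm summarizes each global loss by one vector, which combines its minimizer with the gradient there. Neighborhoods of growing radius supply increasingly accurate estimates of this vector. Each learner then fits a randomly perturbed trajectory to its current estimates of all past rounds. The perturbation makes the remaining errors cost only a constant factor.

## 2 Related Works

Shahrampour and Jadbabaie (2018) bound the dynamic regret of distributed mirror descent by $O(\sqrt{T(1+C_T)/\gamma})$, where $\gamma$ is the spectral gap. Under strong convexity and smoothness, Dixit et al. (2019) obtain $O((1+C_T)\log T)$ with multiple consensus steps, and Eshraghi and Liang (2021) remove the logarithm. Zhang et al. (2020) use gradient tracking and pay an additional gradient variation term. Wan et al. (2024) and S. Yang et al. (2026) establish nearly optimal powers of $1/\gamma$ for static regret, and Wan (2025) treats changing environments. On grids, the regret or the communication in each of these results grows polynomially with $n$.

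Several works look beyond the spectral gap for static objectives. Berthier et al. (2020) relate the averaging of independent samples to the dimension of the graph. Vogels et al. (2022) introduce an effective number of neighbors. Le Bars et al. (2023) measure heterogeneity through neighborhood averages, and our quantity (12) is a multiscale relative of theirs. Shamir (2016) exploits random partitions in offline optimization. Dimension thresholds also occur in noisy consensus (Bamieh et al., 2012). These works do not bound regret against a moving minimizer.

We borrow several tools. Hierarchical averaging appears in Tsianos and Rabbat (2013), and feedback that is revised over time in Bar-On and Mansour (2025). We use the perturbed leader of Kalai and Vempala (2005) and analyze its stability through differential privacy, following Abernethy et al. (2019). Our noise is the wavelet form (Xiao et al., 2011) of tree aggregation (Dwork et al., 2010). For Lipschitz losses we combine chaining (Cesa-Bianchi et al., 2017), multilevel Gibbs distributions (Asadi and Abbe, 2020), and the exponential mechanism (McSherry and Talwar, 2007).

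## 3 Problem Formulation

### 3.1 Network Model

There are $n\ge2$ learners on a connected undirected graph of diameter $\Delta$. The graph is fixed unless stated otherwise. In round $t$, learner $i$ plays $x_{i,t}\in\mathcal X$, observes its loss function $f_{i,t}$, and exchanges one message with each neighbor. The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with Euclidean diameter $R$. The horizon $T\ge3$ is known, and $J=\lceil\log_2T\rceil$.

Let $B(i,s)$ be the set of learners within $s$ hops of $i$. Define

$$V(s)=\min_i|B(i,s)|,\qquad \zeta(s)=\begin{cases}V(s)^{-1/2},&V(s)\le n/2,\\0,&\text{otherwise.}\end{cases}\tag{2}$$

Connectivity gives $V(s)\ge\min\{n,s+1\}$, so $s\zeta(s)^2\le1$.

### 3.2 Distributed Online Optimization

An adversary fixes $n$ loss streams $(\varphi_{a,t})_{t\le T}$ in advance. A *placement* is a sequence of permutations $\rho_t$, and $f_{i,t}=\varphi_{\rho_t(i),t}$. For a set $A$ of learners, let $f_{A,t}$ be the average of their losses. The global loss $f_t$ is the average over all learners. Neither $f_t$ nor its minimizer $x_t^*$ depends on the placement. If there are several minimizers, any choice fixed in advance may be used.

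The dynamic regret of learner $i$ is

$$\mathrm{Reg}_i=\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(x_t^*)\big).\tag{3}$$

Our upper bounds hold for every learner, and hence for the network average used by Eshraghi and Liang (2021).

### 3.3 Preliminaries

*Definition 1.* A differentiable function $f$ is $\beta$-smooth if $\nabla f$ is $\beta$-Lipschitz on $\mathcal X$. It is $\lambda$-strongly convex if $f-\frac\lambda2\|\cdot\|^2$ is convex on $\mathcal X$.

We need a sampling inequality. Take $n$ vectors of norm at most $G$. Let $Y$ be the distance between their mean and the mean of a uniformly random subset of size $N$. Then

$$\Pr\Big[Y>G(1+\sqrt{2u})/\sqrt N\Big]\le e^{-u},\qquad u\ge0.\tag{4}$$

Indeed, for sampling with replacement, $\mathbb EY\le G/\sqrt N$, and bounded differences give $\mathbb Ee^{\eta Y}\le\exp(\eta G/\sqrt N+\eta^2G^2/(2N))$. Sampling without replacement does not increase the expectation of a convex function of the sum (Hoeffding, 1963; Gross and Nesme, 2010). Chernoff's bound gives (4).

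*Definition 2.* The Haar system $\mathcal H$ on $\{1,\dots,2^J\}$ consists of the constant function $1$ and one function for each dyadic interval of length at least two. That function is $+1$ on the first half of the interval, $-1$ on the second half, and zero elsewhere.

These functions form an orthogonal basis. The squared norm of $\psi\in\mathcal H$ is its support size $|\psi|$. Each index lies in exactly $J+1$ supports. Hence every sequence $w$ of vectors, padded with zeros, satisfies

$$\|w\|_{\mathcal H}:=\Big(\sum_{\psi\in\mathcal H}\Big\|\sum_s\psi(s)w_s\Big\|^2\Big)^{1/2}\le\sqrt{J+1}\sum_s\|w_s\|.\tag{5}$$

The notation $\tilde O$ hides a fixed power of $\log T$ and constants depending on $G,R,\lambda,\beta$. It hides no dependence on the graph, $n$, $d$ or $C_T$.

## 4 Perturbed Leader with Multiscale Primal and Dual Estimates

### 4.1 Algorithm Description

We call the algorithm PL-MPD. It uses the constants of Assumption 1 below, with $\kappa=\beta/\lambda$, and a fixed point $x_0\in\mathcal X$.

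**One vector per round.** For $\mu>0$, define

$$Q_\mu(\vartheta,x)=\tfrac\mu2\|x\|^2-\langle\vartheta,x\rangle-\min_{y\in\mathcal X}\Big\{\tfrac\mu2\|y\|^2-\langle\vartheta,y\rangle\Big\}.\tag{6}$$

Let $\theta_t=\beta x_t^*-\nabla f_t(x_t^*)$. The functions $Q_\beta(\theta_t,\cdot)$ and $f_t$ have the same gradient at $x_t^*$, so $x_t^*$ minimizes both. By smoothness,

$$Q_\beta(\theta_t,x)=\langle\nabla f_t(x_t^*),x-x_t^*\rangle+\tfrac\beta2\|x-x_t^*\|^2\ge f_t(x)-f_t(x_t^*).\tag{7}$$

It is therefore enough to estimate $\theta_t$.

**Cells.** For each level $\ell=0,\dots,J$, fix a maximal set of centers with pairwise distances greater than $2^{\ell+1}$. Assign each learner to its nearest center, breaking ties by the index of the center.

Each resulting cell contains the ball of radius $2^\ell$ around its center, and so has at least $V(2^\ell)$ members. If $V(2^\ell)>n/2$, there is only one cell. A cell also contains every shortest path from a member to the center. It therefore has a spanning tree of depth at most $2^{\ell+1}$.

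**Estimates.** For every round $t$ and level-$\ell$ cell $A$, the center runs $m=\lceil2\kappa\log(2T)\rceil$ projected gradient steps on $f_{A,t}$, starting at $x_0$ with step size $1/\beta$. If $y$ is the last iterate, it announces

$$\theta_t^\ell=\beta y-\nabla f_{A,t}(y)\tag{8}$$

to the cell. This takes $2m+3$ passes along the tree, sending points down and gradient sums up. We allot $2^{\ell+1}$ rounds to each pass. Thus $\theta_t^\ell$ is available from round $t+\tau_\ell$, where $\tau_\ell=(2m+3)2^{\ell+1}$.

A pass uses each tree edge once, and the schedules for different $t$ are translates of one another. Each link therefore carries at most $(2m+3)(J+1)$ vectors per round.

From now on, fix a learner $i$ and omit its index from the estimates. Set $\theta_t^{-1}=\beta x_0$ and $\tau_{-1}=0$. For $s\le t$, let $\hat\theta_s^{K,t}$ be $\theta_s^\ell$ for the largest $\ell\le K$ with $\tau_\ell\le t-s$.

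**Decisions.** Given $\sigma>0$, draw independent standard Gaussian vectors $Z_\psi\in\mathbb R^d$ once, and put

$$\xi_s=\sigma\sum_{\psi\in\mathcal H}\frac{\psi(s)}{|\psi|}Z_\psi,\qquad\Lambda=\sigma\sqrt{J+1}\,\big(\sqrt d+2\sqrt{\log T}\big).\tag{9}$$

For estimates $a=(a_1,\dots,a_t)$, let $U_t(a)$ be the $t$-th component of a solution of

$$\min_{u\in\mathcal X^T}\ \sum_{s\le t}Q_\mu(a_s,u_s)+\Lambda\sum_{s<T}\|u_{s+1}-u_s\|-\sum_{s\le T}\langle\xi_s,u_s\rangle.\tag{10}$$

This component is unique by strict convexity.

The learner runs one candidate $c=(K,k)$ for each $0\le K\le J$ and $0\le k\le J+1$. The candidate uses $\mu=\beta$ and

$$\sigma=72(J+1)^{3/2}(2m+3)\kappa\sqrt{8\log T}\cdot2^kG.\tag{11}$$

> **Algorithm 1: PL-MPD at learner $i$**
>
> For $t=1,\dots,T$:
> 1. For each $c=(K,k)$, compute $z_t^c=U_t(\hat\theta_1^{K,t},\dots,\hat\theta_t^{K,t})$.
> 2. Choose $c$ minimizing $\sum_{s\le t}Q_\beta(\hat\theta_s^{J,t},z_s^c)$ and play $x_{i,t}=z_t^c$.
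> 3. Observe $f_{i,t}$ and start computation (8) at every level.
> 4. Advance all running computations by one exchange with the neighbors.

### 4.2 Improved Dynamic Regret

*Assumption 1.* Every local loss is $\lambda$-strongly convex and $\beta$-smooth, and its gradient has norm at most $G$ on $\mathcal X$.

*Assumption 2.* The placement is one uniformly random permutation, used in all rounds.

Our first bound does not need Assumption 2. Let $A_\ell$ be the level-$\ell$ cell of learner $i$. Set $h_{-1}=G$ and

$$h_\ell=\max_t\|\nabla f_{A_\ell,t}(x_t^*)-\nabla f_t(x_t^*)\|,\qquad H_K=\max\Big\{G,\ \max_{0\le\ell\le K}2^\ell h_\ell\Big\}.\tag{12}$$

**Lemma 1.** *Under Assumption 1, $\|\theta_t^\ell-\theta_t\|\le\varepsilon_\ell:=3\kappa(h_\ell+G/T)$ for $-1\le\ell\le J$. For $0\le K\le J$ and $\ell\le K$, we have $\varepsilon_\ell\le9\kappa H_K2^{-\ell}$. Moreover, for every $t$,*
$$\sum_{s\le t}\|\hat\theta_s^{K,t}-\theta_s^K\|\le72(J+1)(2m+3)\kappa H_K.$$

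The proof is in App. A. The next lemma is the main step.

**Lemma 2.** *Let $0<\alpha\le1$. Let $\vartheta_1,\dots,\vartheta_T$ and the estimates $a^t=(a_s^t)_{s\le t}$ be deterministic. Suppose that, for every $t$, $Q_\mu(\vartheta_t,\cdot)\le M$ on $\mathcal X$ and*
$$\|(a_s^t-\vartheta_s)_{s\le t}\|_{\mathcal H}\le\alpha\sigma/\sqrt{8\log T}.$$
*Then*
$$\sum_t\mathbb E\,Q_\mu(\vartheta_t,U_t(a^t))\le e^\alpha\Big(\sum_tQ_\mu(\vartheta_t,x_t^*)+\Lambda(R+2C_T)\Big)+4M.$$

The proof compares the learner with an ideal leader that knows $\vartheta_1,\dots,\vartheta_t$. The partial sums of the noise are small, so the ideal leader pays only for the path length. The estimation errors amount to a small shift of the Gaussian noise. Since $Q_\mu\ge0$, this shift costs a multiplicative factor, with a negligible additive term. The details are in App. B.

**Theorem 3.** *Under Assumption 1, for every placement, PL-MPD satisfies*
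$$\mathbb E\,\mathrm{Reg}_i=\tilde O\Big(\min_{0\le K\le J}\big\{\sqrt d\,H_K(1+C_T)+T\,4^{-K}H_K^2\big\}+\max_{0\le\ell\le J}2^\ell h_\ell^2\Big).\tag{13}$$
*In particular, $\mathbb E\,\mathrm{Reg}_i=\tilde O(\sqrt d\,H_J(1+C_T))$, and $H_J\le G\Delta$ always holds.*

The proof is in App. C.

*Remark 1.* For worst-case placements on cycles and grids, the factor $\Delta$ is necessary by the usual delay argument (compare Wan et al., 2024). Give one contiguous half of the network the loss $x^2/2$ and the other half $x^2/2-\omega x$. Redraw the sign $\omega$ once every $\Theta(\Delta)$ rounds, with a small constant. A constant fraction of the learners never sees the current sign, so the regret is $\Omega(\min\{T,\Delta C\})$ under the budget $C_T\le C$.

We now turn to random placement. For $p\in\{1,2\}$ and $1\le C\le T$, define

$$\Phi_p(T,C)=\max\Big\{C,\ \max_{1\le s\le T}\min\{Cs\zeta(s),\ T\zeta(s)^p\}\Big\}.\tag{14}$$

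**Theorem 4.** *Suppose that Assumption 2 holds and $C_T\le C$.*

*(a) Under Assumption 1, PL-MPD has $\mathbb E\,\mathrm{Reg}_i=\tilde O(\sqrt d\,\Phi_2(T,C))$ for every $i$, without knowing $C$.*

*(b) If the local losses are only $G$-Lipschitz, and possibly nonconvex, there is an algorithm with $\mathbb E\,\mathrm{Reg}_i=\tilde O(d^{3/2}\Phi_1(T,C))$ for every $i$. It knows $C$, and its messages are functions.*

The proof is in App. D. The matching lower bounds allow unlimited messages, unlimited computation and shared randomness.

**Theorem 5.** *Suppose that Assumption 2 holds and $1\le C\le T$. Let $s\le T$ and $N\le n/2$ be positive integers, and let $I$ be a nonempty set of learners with $|B(i,s)|\le N$. For every algorithm, each of the following lower bounds on $|I|^{-1}\sum_{i\in I}\mathbb E\,\mathrm{Reg}_i$ holds on some instance with $C_T\le C$:*

*(a) $c_0\max\{C,\min\{Cs/\sqrt N,\ T/N^{p/2}\}\}$, with $d=1$, for linear losses ($p=1$) and for quadratic losses ($p=2$);*

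*(b) $c_0\min\{C\sqrt d,\ T/\sqrt{dN}\}$, for quadratic losses in dimension $d=s$;*

*(c) $s/8$, for quadratic losses with $d=1$ and $C_T\le1$, provided that $N\le n/4$ and $T\ge s4^N$.*

*Here $c_0>0$ is absolute. All instances have $G\le5$ and $R\le2$, and the quadratic ones have $\lambda=\beta=1$.*

**Corollary 6.** *Fix $d$ and suppose that Assumption 2 holds. On every connected graph, the minimax value of $\max_i\mathbb E\,\mathrm{Reg}_i$ subject to $C_T\le C$ is $\tilde\Theta(\Phi_2(T,C))$ under Assumption 1, and $\tilde\Theta(\Phi_1(T,C))$ for Lipschitz losses. On vertex-transitive graphs, the same rates hold for the network average.*

*In either class, a family of graphs admits regret $\tilde O(1+C_T)$ for all learners if and only if there are constants $c,q>0$ such that*
$$V(s)\ge c\,s^2/\log^q(2s)\quad\text{whenever }s\ge1\text{ and }V(s)\le n/2.$$

Both results are proved in App. E.

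*Remark 2.* On large planar grids, Theorem 5(b) shows that the factor $\sqrt d$ in Theorem 4(a) is necessary for long horizons. Theorem 5(c) gives regret $\Omega(\sqrt{\log T})$ with $C_T\le1$. Some logarithmic loss is thus unavoidable in a bound that is uniform in $n$.

The threshold comes from sampling errors that persist over time. If the placement is redrawn, they partly cancel.

**Theorem 7.** *Suppose that Assumption 1 holds and that $\rho_1,\dots,\rho_T$ are independent and uniform. Let the network be any sequence of connected graphs fixed in advance. If the learners may forward loss functions, there is an algorithm with $\mathbb E\,\mathrm{Reg}_i=\tilde O(\sqrt d\,(1+C_T))$ for every $i$.*

The proof is in App. F.

## 5 Discussion

Let $\Gamma=\max\{1,\max_{s\ge1}s\zeta(s)\}$. Then $\Phi_p\le\Gamma C$, with equality once $T/C$ is large. Thus $\Gamma$ is the optimal coefficient of the path length. Since $\zeta(s)=0$ for $s\ge\Delta$, every graph has $\Gamma\le\sqrt\Delta$.

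*Regular Grids:* A $k\times k$ grid has $V(s)\ge s^2/8$ for $s\le2k$, and $V(s)=n$ beyond that. Hence $\Gamma\le3$, and the regret is $\tilde O(\sqrt d\,(1+C_T))$ however large the grid is. An $a\times b$ grid with $a\le b$ has $\Gamma=\Theta(\sqrt{b/a})$, so only its aspect ratio matters.

*Random Geometric Graphs:* Place the nodes uniformly in the unit square, with connection radius $r=(\log^{1+\epsilon}n/n)^{1/2}$. Divide the square into $k\times k$ tiles, where $k=\lceil\sqrt5/r\rceil$. With probability tending to one, no tile is empty. Nodes in the same tile or in tiles sharing a side are neighbors, so again $\Gamma\le3$.

*Below dimension two:* Suppose that $V(s)=\Theta(s^D)$ with $1\le D<2$, and that the network is large relative to $T$. Then

$$\Phi_2=\Theta\big(T^{\frac{2-D}{2+D}}C^{\frac{2D}{2+D}}\big),\qquad\Phi_1=\Theta\big(T^{1-D/2}C^{D/2}\big).$$

At $D=1$ these are $T^{1/3}C^{2/3}$ and $\sqrt{TC}$, the familiar rates for one learner with noisy feedback (Baby and Wang, 2019; T. Yang et al., 2016). At $D=2$ both reach the noiseless rate $C$.

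**Communication cost vs. regret bound:** On a planar grid, PL-MPD replaces about $n\log t$ sequential consensus steps by one exchange of $O(\kappa\log^2T)$ vectors. This has costs. The cells are computed in advance. Learners retain past losses, evaluate $O(\kappa\log^2T)$ gradients per round, and solve convex programs in $dT$ variables. The hidden logarithmic factor in Theorem 4(a), at most $\log^7T$, has not been optimized. Theorems 4(b) and 7 use unrestricted messages, and we do not know whether short messages suffice for them.

## 6 Conclusion

When adversarial losses are placed at random, the dynamic regret of a network is determined by the growth of its balls. Quadratic growth is necessary and sufficient, up to logarithms, to match the centralized order $1+C_T$ at every network size. Planar networks meet this condition exactly, and they can track the global minimizer with one exchange per round.

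## References

- J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, A. Tewari. Online learning via the differential privacy lens. *NeurIPS*, 2019.
- A. Asadi, E. Abbe. Chaining meets chain rule: Multilevel entropic regularization and training of neural networks. *JMLR*, 2020.
- D. Baby, Y.-X. Wang. Online forecasting of total-variation-bounded sequences. *NeurIPS*, 2019.
- B. Bamieh, M. Jovanović, P. Mitra, S. Patterson. Coherence in large-scale networks: Dimension-dependent limitations of local feedback. *IEEE TAC*, 2012.
- Y. Bar-On, Y. Mansour. Non-stochastic bandits with evolving observations. *ALT*, 2025.
- R. Berthier, F. Bach, P. Gaillard. Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. *SIAM J. Math. Data Sci.*, 2020.
- S. Bubeck. Convex optimization: Algorithms and complexity. *Found. Trends Mach. Learn.*, 2015.
- N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.
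- R. Dixit, A. S. Bedi, K. Rajawat, A. Koppel. Distributed online learning over time-varying graphs via proximal gradient descent. *CDC*, 2019.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- N. Eshraghi, B. Liang. Improving dynamic regret in distributed online mirror descent using primal and dual information. arXiv:2112.03504, 2021.
- D. Gross, V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- B. Le Bars, A. Bellet, M. Tommasi, E. Lavoie, A.-M. Kermarrec. Refined convergence and topology learning for decentralized SGD with heterogeneous data. *AISTATS*, 2023.
- G. Lorden. Procedures for reacting to a change in distribution. *Ann. Math. Statist.*, 1971.
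- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- A. Mokhtari, S. Shahrampour, A. Jadbabaie, A. Ribeiro. Online optimization in dynamic environments: Improved regret rates for strongly convex problems. *CDC*, 2016.
- E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.
- S. Shahrampour, A. Jadbabaie. Distributed online optimization in dynamic environments using mirror descent. *IEEE TAC*, 2018.
- O. Shamir. Without-replacement sampling for stochastic gradient methods. *NeurIPS*, 2016.
- K. Tsianos, M. Rabbat. Multiscale gossip for efficient decentralized averaging in wireless packet networks. *IEEE TSP*, 2013.
- T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. *NeurIPS*, 2022.
- Y. Wan. Black-box reductions for decentralized online convex optimization in changing environments. *COLT*, 2025.
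- Y. Wan, T. Wei, B. Xue, M. Song, L. Zhang. Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173, 2024.
- X. Xiao, G. Wang, J. Gehrke. Differential privacy via wavelet transforms. *IEEE TKDE*, 2011.
- S. Yang, W. Yang, W. Jiang, Y. Wan, L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026.
- T. Yang, L. Zhang, R. Jin, J. Yi. Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient. *ICML*, 2016.
- Y. Zhang, R. Ravier, V. Tarokh, M. Zavlanos. Distributed online convex optimization with improved dynamic regret. arXiv:1911.05127, 2020.

## Appendix A. Proof of Lemma 1

Strong convexity and the gradient bound give $\lambda R\le2G$. Hence $\|\theta_t^{-1}-\theta_t\|\le\beta R+G\le3\kappa G\le\varepsilon_{-1}$.

For $\ell\ge0$, write $g=f_{A_\ell,t}$ and let $v$ minimize $g$ over $\mathcal X$. Strong convexity and the optimality conditions at $v$ and $x_t^*$ give

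$$\lambda\|x_t^*-v\|^2\le\langle\nabla g(x_t^*)-\nabla g(v),x_t^*-v\rangle\le\langle\nabla g(x_t^*)-\nabla f_t(x_t^*),x_t^*-v\rangle.$$

Thus $\|x_t^*-v\|\le h_\ell/\lambda$. Projected gradient descent satisfies $\|y-v\|^2\le e^{-m/\kappa}R^2$ (Bubeck, 2015, Theorem 3.10). Therefore $\|y-v\|\le R/(2T)\le G/(\lambda T)$, and

$$\|\theta_t^\ell-\theta_t\|\le2\beta\|y-x_t^*\|+h_\ell\le\varepsilon_\ell.$$

For $-1\le\ell\le K$ we have $h_\ell\le H_K2^{-\ell}$. Also $G/T\le2H_K2^{-\ell}$, since $2^J<2T$. This proves the second claim.

For $\ell<K$, at most $\tau_{\ell+1}=(2m+3)2^{\ell+2}$ of the estimates $\hat\theta_s^{K,t}$ have level $\ell$. Each differs from $\theta_s^K$ by at most $\varepsilon_\ell+\varepsilon_K\le18\kappa H_K2^{-\ell}$. Summing over $\ell=-1,\dots,K-1$ proves the last claim. ∎

## Appendix B. Proof of Lemma 2

Write $q_t=Q_\mu(\vartheta_t,\cdot)$ and $v_t=U_t(\vartheta_1,\dots,\vartheta_t)$.

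**The ideal leader.** Let $S_t=\sum_{s\le t}\xi_s$. The coefficient of $\sigma Z_\psi$ in $S_t$ has absolute value at most one. It vanishes unless the support of $\psi$ contains $t$. Thus $S_t$ is an isotropic Gaussian vector with coordinate variance at most $(J+1)\sigma^2$. Gaussian concentration gives $\Pr[\|S_t\|>\Lambda]\le T^{-2}$. With probability at least $1-1/T$, we therefore have $\max_t\|S_t\|\le\Lambda$.

Let $\Omega(u)$ denote the last two terms of (10), and let $b_t=\min_u\{\Omega(u)+\sum_{s\le t}q_s(u_s)\}$. Evaluating the $(t-1)$-th objective at a minimizer of the $t$-th gives $b_t\ge b_{t-1}+q_t(v_t)$. Hence

$$\sum_tq_t(v_t)\le b_T-b_0\le\sum_tq_t(x_t^*)+\Omega(x^*)-\min_u\Omega(u).$$

Summation by parts gives

$$\Omega(u)=-\langle S_T,u_T\rangle+\sum_{s<T}\big(\Lambda\|u_{s+1}-u_s\|+\langle S_s,u_{s+1}-u_s\rangle\big).$$

On the event above, each summand lies between $0$ and $2\Lambda\|u_{s+1}-u_s\|$. So $\Omega(x^*)-\min\Omega\le\Lambda(R+2C_T)$. Off the event, $\sum_tq_t(v_t)\le TM$. Therefore

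$$\sum_t\mathbb Eq_t(v_t)\le\sum_tq_t(x_t^*)+\Lambda(R+2C_T)+M.\tag{15}$$

**The effect of the errors.** Fix $t$. Let $w_s=a_s^t-\vartheta_s$ for $s\le t$, and $w_s=0$ otherwise. Up to an additive constant, program (10) depends on $a$ and $\xi$ only through their sum. Thus $U_t(a^t)$ equals $v_t$ with $\xi$ replaced by $\xi+w$.

By the Haar expansion of $w$, this replaces $Z=(Z_\psi)$ by $Z+\nu$, where $\nu_\psi=\sigma^{-1}\sum_s\psi(s)w_s$. The hypothesis gives $\|\nu\|^2\le\alpha^2/(8\log T)\le\alpha$.

The likelihood ratio of this shift is $L=\exp(\langle\nu,Z\rangle-\|\nu\|^2/2)$. It satisfies

$$\mathbb E\big[L\mathbf 1\{L>e^\alpha\}\big]=\Pr\big[\langle\nu,Z\rangle+\|\nu\|^2/2>\alpha\big]\le\Pr\big[\langle\nu,Z\rangle>\alpha/2\big]\le1/T.$$

Since $0\le q_t\le M$,

$$\mathbb Eq_t(U_t(a^t))=\mathbb E[Lq_t(v_t)]\le e^\alpha\mathbb Eq_t(v_t)+M/T.$$

Sum over $t$, and use (15) and $e+1<4$. ∎

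## Appendix C. Proof of Theorem 3

We first show that, for $x\in\mathcal X$,

$$Q_\mu(\vartheta',x)\le2Q_\mu(\vartheta,x)+\|\vartheta'-\vartheta\|^2/\mu.\tag{16}$$

Let $v$ and $v'$ minimize $Q_\mu(\vartheta,\cdot)$ and $Q_\mu(\vartheta',\cdot)$, and put $w=\vartheta'-\vartheta$. Then

$$Q_\mu(\vartheta',x)=Q_\mu(\vartheta,x)-Q_\mu(\vartheta,v')-\langle w,x-v'\rangle.$$

By Young's inequality and strong convexity,

$$|\langle w,x-v'\rangle|\le\frac{\|w\|^2}\mu+\frac\mu2\|x-v\|^2+\frac\mu2\|v'-v\|^2\le\frac{\|w\|^2}\mu+Q_\mu(\vartheta,x)+Q_\mu(\vartheta,v').$$

This proves (16).

**A good candidate.** Let $L_c(t)=\sum_{s\le t}Q_\beta(\theta_s,z_s^c)$. Fix $K$. Since $G\le H_K\le2^{J+1}G$, some candidate $c^*=(K,k)$ has $H_K\le2^kG<2H_K$.

By Lemma 1, (5) and (11), Lemma 2 applies to $c^*$ with $\vartheta_t=\theta_t^K$ and $\alpha=1$. The form of (8) allows $M=GR+\beta R^2/2$. Inequality (16) gives

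$$Q_\beta(\theta_t^K,x_t^*)\le\varepsilon_K^2/\beta,\qquad Q_\beta(\theta_t,x)\le2Q_\beta(\theta_t^K,x)+\varepsilon_K^2/\beta.$$

Consequently,

$$\mathbb EL_{c^*}(T)\le2e\Lambda(R+2C_T)+8M+(2e+1)\frac{T\varepsilon_K^2}\beta=\tilde O\big(\sqrt d\,H_K(1+C_T)+T4^{-K}H_K^2\big).$$

**Selection.** No estimate of level $J$ arrives by round $T$. Counting the estimates of each level as in App. A,

$$W:=\max_t\frac1\beta\sum_{s\le t}\|\hat\theta_s^{J,t}-\theta_s\|^2\le\frac1\beta\sum_{\ell=-1}^{J-1}\tau_{\ell+1}\varepsilon_\ell^2=\tilde O\Big(1+\max_\ell2^\ell h_\ell^2\Big).$$

Let $\hat L_c(t)$ be the score in step 2 of Algorithm 1. If $t$ is the last round in which $c$ is chosen, then (16) gives

$$L_c(t)\le2\hat L_c(t)+W\le2\hat L_{c^*}(t)+W\le4L_{c^*}(T)+3W.$$

By (7) and $Q_\beta\ge0$, the rounds in which $c$ is chosen contribute at most $L_c(t)$ to the regret. Summing over the $(J+1)(J+2)$ candidates proves (13).

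For the last statement, take $K=J$. Since $h_\ell\le2G$, both $T4^{-J}H_J^2$ and $2^\ell h_\ell^2$ are at most $2GH_J$. If $2^{\ell+1}\ge\Delta$, there is one cell and $h_\ell=0$. Hence $H_J\le G\Delta$. ∎

## Appendix D. Proof of Theorem 4

Let $\Gamma_K=\max\{1,\max_{0\le\ell\le K}2^\ell\zeta(2^\ell)\}$. We claim that some $K\in\{0,\dots,J\}$ satisfies

$$\Gamma_KC+T(2^{-K}\Gamma_K)^p\le5\Phi_p(T,C).\tag{17}$$

Take the largest such index with $\Gamma_KC\le\Phi_p$. It exists because $\Gamma_0=1$. Put $s=2^{K+1}$.

If $s>T$, then $\Gamma_K\le2^K$ gives $T(2^{-K}\Gamma_K)^p\le2\Gamma_K\le2\Phi_p$. If $s\le T$, maximality gives $Cs\zeta(s)>\Phi_p$. Then (14) forces $T\zeta(s)^p\le\Phi_p$, and also $2^{-K}\Gamma_K<2\zeta(s)$. In both cases (17) follows.

### Part (a)

The streams in a cell form a uniformly random subset. Apply (4) at the deterministic points $x_t^*$, with $u=3\log T$. There are $T(J+1)\le T^2$ pairs $(t,\ell)$. So with probability at least $1-1/T$,

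$$h_\ell\le G(1+\sqrt{6\log T})\,\zeta(2^\ell)\quad\text{for }0\le\ell\le J.$$

This includes the case $\zeta(2^\ell)=0$, in which the cell is the whole network. On this event, $H_K=\tilde O(\Gamma_K)$ and $2^\ell h_\ell^2=\tilde O(1)$. Its complement contributes at most $GR$ to the expected regret. Now combine (13) and (17).

### Part (b)

Rescale so that $G=R=1$, and take $K$ from (17) with $p=1$. Let $\mathcal N_0=\{x_0\}$. For $1\le j\le J$, let $\mathcal N_j\subset\mathcal X$ be a $2^{-j}$-net with at most $(1+2^{j+1})^d$ points. Their union $\mathcal N$ has $\log|\mathcal N|=O(d\log T)$.

**Estimates.** Two passes along the tree deliver $f_t^\ell:=f_{A_\ell,t}$ to the learner within $2^{\ell+2}$ rounds. Set $f_t^{-1}=0$. Let $\hat f_s^t$ be the estimate of highest level at most $K$ that is available in round $t$.

Put $b=1+\sqrt{2\log(T^3|\mathcal N|^2)}$. Apply (4) to the difference quotients of the streams at each pair of points of $\mathcal N$. With probability at least $1-1/T$, every $f_t^\ell-f_t$ with $-1\le\ell\le K$ is $b\Gamma_K2^{-\ell}$-Lipschitz on $\mathcal N$.

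Fix such a placement. At most $2^{\ell+3}$ of the estimates held in round $t$ have level $\ell<K$. Hence the Lipschitz constants on $\mathcal N$ of $\hat f_s^t-f_s^K$, for $s\le t$, sum to at most

$$E:=16(J+1)b\Gamma_K.$$

**The decision rule.** A path of order $j$ is an element $u^j\in\mathcal N_j^T$. It is a *child* of $u^{j-1}$ if $\|u_t^j-u_t^{j-1}\|\le6\cdot2^{-j}$ for all $t$. Every path of order less than $J$ has a child. Give a path with $k$ constant pieces the weight $w(u)=(2T|\mathcal N|)^{-k}$. There are at most $(T|\mathcal N|)^k$ such paths of each order, so the weights of one order sum to at most one.

Put $\eta_j=2^j/(24EJ)$. For a function $F$ on paths, define $\Psi_J^F=F$ and

$$\Psi_{j-1}^F(u^{j-1})=-\frac1{\eta_j}\log\sum_{\text{children }u^j}w(u^j)e^{-\eta_j\Psi_j^F(u^j)}.$$

Let $P_F$ be the law of the chain $u^0,\dots,u^J$ whose transition probabilities are proportional to these summands. Set

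$$\hat F_t(u)=\sum_{s\le t}\hat f_s^t(u_s),\qquad F_t(u)=\sum_{s\le t}f_s^K(u_s).$$

In round $t$, the learner samples a chain from $P_{\hat F_t}$ and plays $u_t^J$.

For any $F$ and $F'$, the definition gives

$$(\Psi_{j-1}^{F'}-\Psi_{j-1}^F)(u^{j-1})=-\frac1{\eta_j}\log\mathbb E_{P_F}\Big[e^{-\eta_j(\Psi_j^{F'}-\Psi_j^F)(u^j)}\ \Big|\ u^{j-1}\Big].\tag{18}$$

**Stability.** By (18) and induction, the value of $\Psi_j^{F'}-\Psi_j^F$ at a path lies between the extreme values of $F'-F$ on its descendants of order $J$.

All descendants of $u^{j-1}$ stay within $12\cdot2^{-j}$ of it. On them, $\hat F_t-F_t$ therefore ranges over an interval of length at most $24E2^{-j}$. Each transition probability under $P_{\hat F_t}$ is thus at most $e^{1/J}$ times its value under $P_{F_t}$. It follows that $P_{\hat F_t}\le eP_{F_t}$.

**The ideal learner.** There is one path of order zero, so $\Psi_0^F$ is a number. Jensen's inequality in (18), with $F=F_t$ and $F'=F_{t-1}$, gives

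$$\mathbb E_{P_{F_t}}f_t^K(u_t^J)\le\Psi_0^{F_t}-\Psi_0^{F_{t-1}}.$$

Also $\Psi_0^{F_0}\ge0$, because the weights sum to at most one.

To bound $\Psi_0^{F_T}$, construct paths $v^j$ as follows. Start at the point of $\mathcal N_j$ nearest to $x_1^*$. Stay there until its distance from $x_t^*$ exceeds $2^{1-j}$, then move to the point nearest to $x_t^*$, and repeat. The path $v^j$ has at most $1+2^jC_T$ pieces and is a child of $v^{j-1}$. Keeping only these paths in the sums gives

$$\Psi_0^{F_T}\le F_T(v^J)+\sum_{j=1}^J\frac{1+2^jC_T}{\eta_j}\log(2T|\mathcal N|)\le F_T(v^J)+24EJ^2(1+C_T)\log(2T|\mathcal N|).$$

For $x\in\mathcal N$ we have

$$f_t(x)-f_t(x_t^*)\le f_t^K(x)-f_t^K(v_t^J)+b\Gamma_K2^{-K}+2^{1-J}.$$

The left side is nonnegative, so replacing $P_{F_t}$ by $P_{\hat F_t}$ multiplies its expectation by at most $e$. The excluded placements contribute at most one. Therefore

$$\mathbb E\,\mathrm{Reg}_i\le e\Big(24EJ^2(1+C_T)\log(2T|\mathcal N|)+Tb\Gamma_K2^{-K}+2\Big)+1.\tag{19}$$

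Since $b=O(\sqrt{d\log T})$, inequality (17) completes the proof. ∎

## Appendix E. Proofs of Theorem 5 and Corollary 6

We draw the streams from distributions that are invariant under permutations of the streams. Random placement then leaves their law unchanged. A lower bound on the expected regret under such a distribution holds for at least one deterministic realization.

**A hidden sign.** Put $\delta=1/(4\pi\sqrt N)$. Draw a uniform sign $\omega$ and independent variables $w_1,\dots,w_n$ with density $g(w)=\cos^2(\pi w/2)$ on $[-1,1]$. With $\bar w$ their mean, set

$$y_j=\omega\delta+w_j-\bar w.$$

Then $|y_j|\le3$, and the mean of the $y_j$ is exactly $\omega\delta$.

Let $A$ be a set with $|A|\le N$, and put $\delta'=\delta/(1-|A|/n)\le2\delta$. For $j\in A$ we have $y_j=w_j'-\bar w'$, where $w_j'=w_j+\omega\delta'\mathbf 1\{j\in A\}$.

Since $\int((\sqrt g)')^2=\pi^2/4$, two shifts of $\sqrt g$ that differ by $2\delta'$ have squared $L^2$ distance at most $4\pi^2\delta^2$. This squared Hellinger distance is subadditive over products, and its square root bounds the total variation distance. The laws of $(y_j)_{j\in A}$ under the two signs are therefore within $2\pi\delta\sqrt N=1/2$ in total variation. Consequently,

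$$\Pr[\omega x\le0]\ge1/4\tag{20}$$

for every $x$ computed from $(y_j)_{j\in A}$ and independent information.

Divide time into blocks of $s$ rounds, with independent draws in different blocks. After the last block, repeat the last losses, which can only add regret. Within a block, learner $i\in I$ receives information about the current losses only from $A=B(i,s)$.

**Part (a).** Let $\mathcal X=[-1,1]$. For $p=2$, use the losses $x^2/2-y_jx$ throughout the block. The minimizer is $\omega\delta$, and (20) gives expected regret at least $\delta^2/8$ per round.

Use $\min\{\lfloor T/s\rfloor,1+\lfloor C/(2\delta)\rfloor\}$ blocks. Then $C_T\le C$, and the blocks cover at least $\frac12\min\{T,Cs/\delta\}$ rounds. The regret is at least $\frac1{16}\min\{T\delta^2,Cs\delta\}$.

For $p=1$, use the losses $-y_jx$. The minimizer is $\omega$, and the expected regret is at least $\delta/4$ per round. With $\min\{\lfloor T/s\rfloor,1+\lfloor C/2\rfloor\}$ blocks, the total is at least $\frac18\min\{T\delta,Cs\delta\}$.

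For the term $C$, use blocks of one round with $y_j=\omega$ and $\delta=1$. The sign is independent of the decision, so the same computation gives at least $C/16$.

**Part (b).** Let $\mathcal X=[-\delta/\sqrt d,\delta/\sqrt d]^d$. In each block, draw $d$ independent copies $(\omega^k,y^k)$ of the hidden sign. In the $k$-th round of the block, give learner $j$ the loss

$$\tfrac12\|x\|^2-d^{-1/2}\sum_{l=1}^dy_j^lx_l-\omega^kx_k.$$

Up to a constant, the global loss is $\frac12\|x-v\|^2-\omega^kx_k$, where $v=\delta(\omega^1,\dots,\omega^d)/\sqrt d$. Both terms are minimized at $v$. The minimizer is thus constant in a block and moves by at most $2\delta$ between blocks.

The regret in the $k$-th round is at least $\delta/\sqrt d-\omega^kx_k\ge0$. Before that decision, $\omega^k$ has appeared only through $y^k$. By (20), the expected regret is at least $\delta/(4\sqrt d)$ per round. The number of blocks used for $p=2$ gives a total of at least $\frac18\min\{T\delta/\sqrt d,C\sqrt d\}$.

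**Part (c).** This is a false-alarm argument in the spirit of Lorden (1971). Use the losses $x^2/2-y_jx$ on $[-1,1]$. In a *balanced* block, assign $\lfloor n/2\rfloor$ values $+1$, equally many values $-1$, and at most one zero, in uniformly random order. Since $N\le n/4$, all values in $B(i,s)$ equal $+1$ with probability at least $4^{-N}$.

In the null instance, all $\lfloor T/s\rfloor\ge4^N$ blocks are balanced, and $C_T=0$. In alternative $k$, the blocks before $k$ are balanced and all values from block $k$ on equal $+1$, so $C_T\le1$.

Under alternative $k$, let $a_k$ and $b_k$ be the expected sums over block $k$ of $x_{i,t}^2/2$ and $(x_{i,t}-1)^2/2$, averaged over $I$. Then $a_k+b_k\ge s/4$. If some $b_k\ge s/8$, that alternative proves the claim.

Otherwise every $a_k>s/8$. Under the null, condition on the event that $B(i,s)$ holds only $+1$ in block $k$. The decisions of $i$ in that block then have the same law as under alternative $k$. The regret under the null is therefore at least $4^{-N}\sum_ka_k\ge s/8$. ∎

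**Proof of Corollary 6.** Apply Theorem 5(a) with $N=V(s)$, for each $s\le T$ with $\zeta(s)>0$. The bound $C/16$ needs no condition on the graph. Together these give $\Omega(\Phi_p)$, which matches Theorem 4. On a vertex-transitive graph, $I$ may contain all learners.

If the growth condition holds, then $\Gamma_J=\tilde O(1)$. Theorem 4(a), and (19) with $K=J$, give regret $\tilde O(1+C_T)$. The case $C_T>T$ is trivial.

Conversely, suppose that $s\ge2$ and $V(s)\le\min\{n/2,s^2\}$. Take $T=s^2$ and $C=1$. Then $\Phi_p\ge s/\sqrt{V(s)}$. A regret bound $\tilde O(1+C_T)$ forces this ratio to be bounded by a constant times a fixed power of $\log(2s)$, which is the growth condition. ∎

## Appendix F. Proof of Theorem 7

Every learner forwards all the losses it knows. For $s<t$, let $A_{s,t}$ be the set of learners whose round-$s$ loss reaches $i$ before its decision in round $t$. Each graph is connected, so decreasing $s$ by one enlarges this set unless it is already everything. Hence $|A_{s,t}|\ge\min\{n,t-s+1\}$.

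Use (10) with $\mu=\lambda$ and the estimates

$$a_s^t=\lambda x_{i,s}-\nabla f_{A_{s,t},s}(x_{i,s})\quad(s<t),\qquad a_t^t=\lambda x_0.$$

The learner plays the mean $x_{i,t}=\mathbb E_\xi U_t(a^t)$, which is a function of $\rho_1,\dots,\rho_{t-1}$. Define $\vartheta_s=\lambda x_{i,s}-\nabla f_s(x_{i,s})$.

**The errors cancel.** Fix $t$, and put $w_s=a_s^t-\vartheta_s$ and $q=2\log T$. The vectors $w_1,\dots,w_{t-1}$ are martingale differences. By (4),

$$\|w_s\|_{L^q}^2=O\big(G^2q/(t-s+1)\big).$$

This also holds when $A_{s,t}$ is the whole network, since then $w_s=0$.

For $q\ge2$, real martingale differences satisfy $\|\sum_sX_s\|_{L^q}^2\le(q-1)\sum_s\|X_s\|_{L^q}^2$ (Rio, 2009). The inequality extends to Euclidean vectors by taking the inner product with an independent standard Gaussian vector.

Apply it to $X_s=(\psi(s)w_s)_{\psi\in\mathcal H}$, whose norm is $\sqrt{J+1}\,\|w_s\|$. Since $\sum_{k\le T}1/k=O(\log T)$, the $L^q$ norm of $\|(w_s)_{s<t}\|_{\mathcal H}$ is $O(G\log^2T)$. Moreover, $\|w_t\|\le\lambda R+G\le3G$. By Markov's inequality and a union bound, with probability at least $1-1/T$,

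$$\|(a_s^t-\vartheta_s)_{s\le t}\|_{\mathcal H}=O(G\log^2T)\quad\text{for all }t.$$

Set $\alpha=1/(32\kappa^2)$ and $\sigma=c_1\kappa^2G\log^{5/2}T$, with $c_1$ a sufficiently large absolute constant. For each placement in this event, the vectors $\vartheta_s$ and $a_s^t$ are deterministic. Lemma 2 then applies with $M=GR+\lambda R^2/2$.

**The regret.** Strong convexity and Jensen's inequality give

$$f_t(x_{i,t})-f_t(x_t^*)\le Q_\lambda(\vartheta_t,x_{i,t})-Q_\lambda(\vartheta_t,x_t^*)\le\mathbb E_\xi Q_\lambda(\vartheta_t,U_t(a^t))-Q_\lambda(\vartheta_t,x_t^*).$$

By Lemma 2 and $e^\alpha-1\le2\alpha$,

$$\mathrm{Reg}_i\le2\alpha\sum_tQ_\lambda(\vartheta_t,x_t^*)+e\Lambda(R+2C_T)+4M.\tag{21}$$

Let $\vartheta_t^*=\lambda x_t^*-\nabla f_t(x_t^*)$. Then $Q_\lambda(\vartheta_t^*,x_t^*)=0$ and $\|\vartheta_t-\vartheta_t^*\|\le2\beta\|x_{i,t}-x_t^*\|$. By (16) and strong convexity,

$$Q_\lambda(\vartheta_t,x_t^*)\le\frac{4\beta^2}\lambda\|x_{i,t}-x_t^*\|^2\le8\kappa^2\big(f_t(x_{i,t})-f_t(x_t^*)\big).$$

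The first term on the right of (21) is therefore at most $\mathrm{Reg}_i/2$. Hence

$$\mathrm{Reg}_i\le2e\Lambda(R+2C_T)+8M=\tilde O\big(\sqrt d\,(1+C_T)\big).$$

The remaining placements contribute at most $GR$ to the expectation. ∎
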